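# THE COMPLEXITY OF EXACT L¹-MINIMIZATION FOR STATIONARY HAMILTON-JACOBI EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of minimizing the L¹ functional of Guermond and Popov for $u+F(|\nabla u|)=g$, with $F$ convex and piecewise polynomial, linear elements, uniform meshes and exact integration. In one dimension and for nondegenerate data, minimizing to a prescribed number of digits takes polynomial time if $F$ is linear and is NP-hard for every other $F$. Minimizing up to a fixed power of the meshsize takes polynomial time for all $F$. In two dimensions, with entropy exponent $p>2$, even this weaker task is NP-hard when the power is large enough. This holds for every $F$, the eikonal case included.

**Key words.** Finite elements, L¹-minimization, HJ equation, eikonal equation, NP-hardness.

**AMS subject classifications.** 65N30, 65Y20, 68Q17, 35F30.

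## 1. Introduction

Our subject is the computational cost of the L¹ finite element method for stationary Hamilton-Jacobi equations. The method minimizes a non-convex functional $J$, the sum of the L¹-norm of the residual and a discrete entropy. We ask how close to the minimum of $J$ an efficient algorithm can get.

Residual minimization in L¹ goes back to Lavery [12] and Guermond [8]. Guermond and Popov applied it to Hamilton-Jacobi equations in one and two dimensions [9, 10]. Convergence to the viscosity solution requires only *almost minimizers*, that is, functions with $J(v)\le Ch$. In [11] they compute an almost minimizer for $u+F(u')=g$ in $O(N)$ operations on $N$ cells. They leave open whether a true minimizer can be found quickly [11, end of §2], and they expect their algorithm to extend to two dimensions [11, §6].

We show that the first question has a negative answer unless P = NP, even under the hypotheses of [11], and that the obstruction is stronger in two dimensions. The table gives the complexity of finding $v$ with $J(v)\le\min J+\delta$ for the equation $u+F(|\nabla u|)=g$. Here $F$ is convex and piecewise polynomial, the elements are linear, the mesh is uniform, and the residual is integrated exactly. The first two rows refer to bounded families of nondegenerate data (Definition 2.1).

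| | $\delta=h^L$, $L$ fixed | $\delta$ given in binary |
|---|---|---|
| 1D, $F$ linear | polynomial | polynomial |
| 1D, $F$ not linear | polynomial | NP-hard |
| 2D, any $F$, entropy exponent $p>2$ | NP-hard for large $L$ | NP-hard |

The hard data are arbitrarily close in $W^{1,q}$, $q<\infty$, to one fixed function, whose solution is a multiple of the distance to the boundary. In one dimension we can take $q=\infty$ when $F$ has a corner.

We know of no earlier complexity lower bound for this method. Hardness is known for concave quadratic programming (Sahni [15]), for Mumford-Shah-type inverse problems (Alexeev and Ward [1]), and for planar labeling energies [13]. We borrow from [15] the idea of forcing binary choices with a concave objective. In those problems the input supplies a matrix or the interaction terms. Here the differential operator and the type of mesh are fixed, and everything must be encoded in the right-hand side. The papers [3, 4, 5] study when residual minimization yields a solution, in particular for monotone finite differences. The cost of computing solutions of the eikonal equation itself is considered in [17].

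Section 2 fixes the setting and section 3 contains the polynomial algorithms. Section 4 shows how to encode constraints in $g$. The main results, Theorems 5.4 and 6.2, are proved in sections 5 and 6. Section 7 discusses their scope.

## 2. The problem setting

We first specify the equation, the functional, and the model of computation.

**2.1. The continuous problem.** Let $\Omega=(0,1)^d$, $d\in\{1,2\}$, and consider
$$u+F(|\nabla u|)=g\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{2.1}$$
A rational exponent $p>d$ and a function $F:[0,\infty)\to[0,\infty)$ are fixed throughout. As in [11], we assume
$$F\text{ is convex},\quad F(0)=0,\quad F(s)\ge c_1s+c_0^2s^2,\quad c_0,c_1\ge0,\quad \gamma:=c_0+c_1>0. \tag{2.2}$$
So that $F$ has a finite description, we also assume
$$F\text{ has finitely many polynomial pieces, with rational coefficients and breakpoints.} \tag{2.3}$$
The one-sided derivatives of $F$ are positive on $(0,\infty)$.

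On uniform one-dimensional meshes, the remaining hypotheses of [11] are that $g$ is Lipschitz and that both $g(x)$ and $g(1-x)$ satisfy
$$\mu(g):=\tfrac14e^{-1/\gamma}g(0)-\tfrac1{2\gamma}\sqrt{g(0)}-\int_0^1(-g')_+>0. \tag{2.4}$$
Their purpose is to keep $|u'|$ away from zero. We use that property directly.

**DEFINITION 2.1.** *Let $d=1$. The class $\mathcal G_M$ of nondegenerate data consists of the $g$ with $\|g\|_{W^{1,p}}\le M$ for which (2.1) has a Lipschitz viscosity solution $u$ with $g-u\ge1/M$.*

**REMARK 2.1.** If $F(s)=cs$, then (2.4) gives $g-u\ge\mu(g)$. Indeed $\gamma\le c$ and $(g-u)'+(g-u)/c\ge g'$, which can be integrated from $0$.

For a rational $k>0$ we set
$$u_0=k\,\mathrm{dist}(\cdot,\partial\Omega),\qquad g_0=u_0+F(k). \tag{2.5}$$
The concave function $u_0$ is the viscosity solution for $g_0$.

**2.2. The discrete problem.** Let $N$ be even and $h=1/N$. If $d=1$, the cells are $K_i=[ih,(i+1)h]$, $0\le i<N$. If $d=2$, we cut each square of the uniform grid into two triangles. The cut has direction $(1,1)$ in the lower left and upper right quarters of $\Omega$, and direction $(1,-1)$ elsewhere. Let $X_h$ be the space of continuous piecewise linear functions vanishing on $\partial\Omega$. Note that $u_0\in X_h$. Define
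$$J(v)=\int_\Omega\big|v+F(|\nabla v|)-g\big|+E(v),\qquad E(v)=h^{2-p}\sum_f|f|\,\big([\partial_nv]_f\big)_+^p. \tag{2.6}$$
The sum runs over the interfaces between cells, with $|f|=1$ if $d=1$. The jump $[\partial_nv]_f$ is positive at a convex kink. For $d=1$ this is [11, (2.10)] with linear elements. For $d=2$ it is the corresponding functional of [10], up to a constant factor in $E$ that has no effect below.

A *$\delta$-minimizer* is a $v\in X_h$ with rational nodal values and $J(v)\le\min_{X_h}J+\delta$. The input consists of $N$ in unary, a rational $\delta>0$, and a continuous piecewise linear $g$ with rational nodes and values. The nodes of $g$ need not be mesh nodes. We count bit operations, and call a task NP-hard if a polynomial algorithm for it would imply P = NP. For rational $v$, the value $J(v)$ can be computed to any prescribed number of digits in polynomial time.

## 3. Two algorithms in one dimension

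This section establishes the polynomial entries of the table. Throughout it, $d=1$.

**PROPOSITION 3.1.** *A $\delta$-minimizer can be computed in time polynomial in the input length, $\|g\|_{L^\infty}$ and $1/\delta$.*

*Proof.* Suppose $J(v)\le J(0)\le\|g\|_{L^\infty}$. Since $F(s)\ge F(1)(s-1)$, Gronwall's lemma gives
$$\|v\|_{L^\infty}\le C(1+\|g\|_{L^\infty}). \tag{3.1}$$
On this cube of nodal values, the Lipschitz constant of $J$ is polynomial in $N$ and $\|g\|_{L^\infty}$. We may therefore restrict each nodal value to a grid of polynomially many points, at a loss of $\delta/2$. Each term of $J$ depends on at most three consecutive nodal values, so dynamic programming minimizes $J$ over the grid to within $\delta/2$. □

**PROPOSITION 3.2.** *Let $F(s)=cs$ and fix $M$. For $g\in\mathcal G_M$, a $\delta$-minimizer can be computed in time polynomial in the input length.*

*Proof.* The constants depend only on $c$, $p$ and $M$.

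*Step 1.* Since $g>u$, the supersolution property excludes interior local minima of $u$. Hence for some $x_*$ we have $u+cu'=g$ on $(0,x_*)$ and $u-cu'=g$ on $(x_*,1)$. It follows that $u'$ is bounded in BV and $(u'')_+$ is bounded in $L^p$.

The nodal interpolant of $u$ thus has residual at most $Ch$. Its slope jump at $ih$ is at most $\int_{(i-1)h}^{(i+1)h}(u'')_+$, so its entropy is at most $Ch$ by Hölder's inequality. Every minimizer $v$ therefore has $J(v)\le C_1h$.

*Step 2.* On $(0,x_*)$ we have $(v-u)+c(v-u)'\le v+c|v'|-g$, and symmetrically on $(x_*,1)$. Integrating gives $v-u\le C_1h/c$. Hence $g-v\ge1/(2M)$ for small $h$.

Put $\kappa=1/(4cM)$. A cell with $|v'|\le\kappa$ contributes at least $h/(4M)$ to $J(v)$, so there are at most $C_2=\lceil4MC_1\rceil$ such cells. Every upward jump of $v'$ is at most $(C_1h^{p-1})^{1/p}$, which is less than $\kappa/(C_2+1)$ for small $h$. So $v'$ cannot climb from $0$ or below to above $\kappa$, nor from below $-\kappa$ to $0$ or above.

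Consequently $v'$ is positive to the left of some block of at most $C_2+1$ consecutive cells and negative to the right of it. This leaves $O(N)$ sign patterns. If $h$ is not small, the number of all patterns is bounded.

*Step 3.* Fix a pattern containing both signs. On the polytope defined by the corresponding weak inequalities and (3.1), $|v'|$ is linear in $v$, so $J$ is convex. A Lipschitz convex function that can be evaluated in polynomial time can be minimized to within $\delta$ over a rational polytope in polynomial time [7, §4.3]. We do this for each pattern and keep the best result. □

## 4. Construction of the data

We now show that a small perturbation of $g_0$ can add prescribed penalties to $J$.

**4.1. Windows.** For $v\in X_h$ let
$$\ell_v=v+F(|\nabla v|)-g_0 .$$
On each cell this function is affine, with gradient $\nabla(v-u_0)$.

Every simplex $S$ splits into two sets $S^+$, $S^-$ of equal measure, both having the barycenter $\xi_S$ of $S$. For an interval, take the middle half and the two outer quarters. For a triangle, take alternate triangles of the barycentric subdivision; both sets are invariant under the affine map that permutes the vertices cyclically. Such sign patterns are classical in L¹-approximation [14].

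**DEFINITION 4.1.** *A window is a rational simplex $S$ contained in one cell, together with rational affine functions $\alpha\le\beta$ on $S$, called its bounds. If $\alpha=\beta$, we call it a pin at $\alpha$. Its penalty is*
$$\Pi_S(\ell)=2\int_{S^+}(\ell-\beta)_++2\int_{S^-}(\alpha-\ell)_+ .$$

The penalty vanishes if $\alpha\le\ell\le\beta$ on $S$. For affine $\ell$, the choice of $S^\pm$ and Jensen's inequality give
$$\int_{S^+}|\ell-\beta|+\int_{S^-}|\ell-\alpha|=\tfrac12\int_S(\beta-\alpha)+\Pi_S(\ell), \tag{4.1}$$
$$\Pi_S(\ell)\ge|S|\,\mathrm{dist}\big(\ell(\xi_S),[\alpha(\xi_S),\beta(\xi_S)]\big). \tag{4.2}$$
In particular, a pin has penalty $\int_S|\ell-\alpha|$. For a family of windows with disjoint interiors we write
$$I(v)=\sum_S\Pi_S(\ell_v).$$

**4.2. From windows to data.** Each reduction has an amplitude $\rho>0$, which is chosen last. From now on, the constants in $O(\cdot)$ are independent of $\rho$ but may depend on the instance being encoded. In section 5 they are at most exponential in a polynomial of its length. In section 6 they are at most polynomial in $N$.

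We impose finitely many conditions of the form $O(\rho^a)\le1$ with fixed $a>0$. These can be met by a $\rho$ with polynomially many digits in section 5, and by a fixed power of $h$ in section 6. This is what "$\rho$ small" means below.

Because $u_0$ is concave,
$$E(u_0+\rho w)=O(\rho^p)\quad\text{whenever }\|w\|_{W^{1,\infty}}=O(1). \tag{4.3}$$

**LEMMA 4.2.** *Suppose the windows belong to a given partition of $\Omega$ into rational simplices, each inside one cell, whose inradii have reciprocals $O(1)$. Let $D=R\rho$, with $1\le R=O(1)$, bound all $|\alpha|$ and $|\beta|$. Let $I_*$ be rational. Let $G\le D$ equal either $G_0\rho$ or $G_0\rho^2$, with $G_0>0$ and $1/G_0=O(1)$. Then one can compute in polynomial time a continuous piecewise linear $g$ and a number $J_*$ with the following properties, where $C_*\ge1$ is an absolute constant.*

*(i) If $G=G_0\rho$, then $\|g-g_0\|_{W^{1,\infty}}=O(\rho)$. If $G=G_0\rho^2$, then $\|g-g_0\|_{W^{1,q}}=O(\rho^{1/q})$ for $1\le q<\infty$.*

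*(ii) If some $v\in X_h$ satisfies $|\ell_v|\le D$ and $I(v)+E(v)\le I_*+G/4$, then $\min J\le J_*$.*

*(iii) If $I(u_0+\rho w)\ge I_*+G$ for all $w\in X_h$ with $\|w\|_{W^{1,\infty}}\le C_*Rh^{-d-1}$, then $\min J\ge J_*+G/2$.*

*Proof.* Give the remaining simplices of the partition the bounds $-D$ and $D$. On every simplex let $\varphi=\beta$ on $S^+$ and $\varphi=\alpha$ on $S^-$. Put $C_0=\frac12\sum_S\int_S(\beta-\alpha)$. By (4.1),
$$\int_\Omega|\ell_v-\varphi|\ge C_0+I(v),\quad\text{with equality if }|\ell_v|\le D. \tag{4.4}$$

We next make $\varphi$ continuous. Let $\zeta=G/(32D)$. Shrink each of the simplices composing the sets $S^\pm$ by the factor $1-\zeta$ about its barycenter. Let $\tilde\varphi$ equal $\varphi$ on the shrunken simplex and $0$ on the original boundary, and interpolate linearly on a triangulation of the collar between them. Set $g=g_0+\tilde\varphi$.

Then $|\tilde\varphi|\le D$, and the collars have total measure at most $2\zeta$. Hence
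$$\|\tilde\varphi-\varphi\|_{L^1}\le4\zeta D=G/8. \tag{4.5}$$
The gradient of $\tilde\varphi$ is $O(\rho/\zeta)$ on the collars and $O(\rho)$ elsewhere. Its $L^q$-norm is therefore $O(\rho\zeta^{1/q-1})$, which proves (i).

With $J_*=C_0+I_*+3G/8$, item (ii) follows from (4.4) and (4.5). Finally, if $J(v)\le J(u_0)\le D$, then $\|\ell_v\|_{L^1}\le2D$. An inverse inequality on each cell gives $\|v-u_0\|_{W^{1,\infty}}\le C_*Dh^{-d-1}$. So a minimizer exists and obeys this bound, and (iii) follows from (4.4) and (4.5). □

A $G/8$-minimizer distinguishes the conclusions of (ii) and (iii). To prove hardness, it thus suffices to build windows that satisfy the hypothesis of (ii) for positive instances of an NP-complete problem, and that of (iii) for negative instances. We then say that the windows *encode* the problem with gap $G$.

## 5. Complexity analysis in one dimension

We reduce from PARTITION, which is NP-complete [6]: given $n$ positive integers $a_i$ with sum $A$, decide whether $\sum\pm a_i=0$ for some choice of signs. For $w\in X_h$ we write $w_i=w(ih)$ and $\tau_i=w'|_{K_i}$.

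**5.1. Hamiltonians with curvature.** Assume that $F$ is polynomial near $k$ and $F''(k)>0$. Put $c=F'(k)$ and take $N\ge2n$ with $h\le c$. Number the integers $a_0,\dots,a_{n-1}$ and put $a_i=0$ for $i\ge n$.

Let $\xi_i$ be the midpoint of $K_i$. Let $c_i=c$ for $i<N/2$ and $c_i=-c$ otherwise. If $\|w\|_{W^{1,\infty}}=O(1)$, then on $K_i$
$$\ell_{u_0+\rho w}=\rho\big(y_i+\tau_i(x-\xi_i)\big)+\tfrac12F''(k)\rho^2\tau_i^2+O(\rho^3),\qquad y_i:=w(\xi_i)+c_i\tau_i. \tag{5.1}$$

There are $N$ linearized residuals $y_i$ but only $N-1$ unknowns, so the $y_i$ obey one linear relation. This relation will be the PARTITION equation. Define
$$m_i=-m_{N-1-i}=\Big(\frac{c+h/2}{c-h/2}\Big)^i\quad(0\le i<N/2),\qquad \bar m=\max_i|m_i|,\qquad z_i=m_iy_i .$$

**LEMMA 5.1.** *The map $w\mapsto z$ is a bijection from $X_h$ onto $\{\sum z_i=0\}$, and*
$$Q(z):=\sum_i\frac{z_i^2}{m_i}=\Big(c^2-\frac{h^2}4\Big)\sum_im_i\tau_i^2 .$$

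*Proof.* Let $c_i^\pm=c_i\pm h/2$. Then
$$hy_i=c_i^+w_{i+1}-c_i^-w_i,\qquad h\big(y_i^2-c_i^+c_i^-\tau_i^2\big)=c_i^+w_{i+1}^2-c_i^-w_i^2 .$$
Since $m_ic_i^+=m_{i+1}c_{i+1}^-$ and $w_0=w_N=0$, both right-hand sides sum to zero against the weights $m_i$. The first identity also shows that the map is injective, and the dimensions agree. □

**LEMMA 5.2.** *If $F$ is polynomial near $k$ and $F''(k)>0$, then PARTITION can be encoded with a gap $G_0\rho^2$.*

*Proof. Step 1: removing the entropy.* Choose $1\le B=O(1)$ so that $|w'|\le B$ whenever $|z_i|\le a_i$ for all $i$. Let $w^0$ be the nodal interpolant of $Bx(1-x)/h$, with associated vectors $y^0$ and $z^0$. Its slope jumps equal $-2B$, so $w^0+w$ is concave for all such $w$.

From now on write $v=u_0+\rho(w^0+w)$, and let $z$ be the vector associated with $w$. Put
$$\kappa=\frac{F''(k)}{2(c^2-h^2/4)},\qquad \mu_i=m_i(1-2\kappa\rho y_i^0).$$
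By (5.1) and Lemma 5.1,
$$\sum_i\mu_i\ell_v(\xi_i)=\kappa\rho^2\big(Q(z)-Q(z^0)\big)+O(\rho^3). \tag{5.2}$$

*Step 2: the windows.* Let
$$\nu=\frac1{32NA\bar m},\qquad \varepsilon=\frac{\nu h}{2B\bar m},\qquad \theta=\frac h{4\bar m}.$$
At the center of $K_i$ place a window of length $\varepsilon$ with bounds $\rho\big(y_i^0\mp(a_i+\nu)/|m_i|\big)$. Choose $R=O(1)$ so that $D=R\rho$ dominates these bounds in absolute value, and dominates $|\ell_v|$ whenever all $|z_i|\le a_i$.

At each end of $K_i$ place a pin of length $\theta|\mu_i|/2$ at $D\,\mathrm{sgn}\,\mu_i$. For small $\rho$ all these lengths are at most $h/4$ and have reciprocals $O(1)$. The two pins together cost at least $\theta|\mu_i|D-\theta\mu_i\ell_v(\xi_i)$, with equality if $|\ell_v|\le D$. Set
$$Q_*=\sum_i\frac{a_i^2}{m_i},\qquad I_*=\theta D\sum_i|\mu_i|-\theta\kappa\rho^2\big(Q_*-Q(z^0)\big),\qquad G=\frac{\theta\kappa\rho^2}{8\bar m}.$$

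*Step 3: positive instances.* Take $z_i=\pm a_i$ with sum zero. Then $v$ is concave, so $E(v)=0$. On the central window of $K_i$, $\ell_v$ differs from $\rho(y_i^0+y_i)$ by at most $\rho\nu/(2\bar m)+O(\rho^2)$. These windows therefore cost nothing, and (5.2) gives $I(v)=I_*+O(\rho^3)\le I_*+G/4$.

*Step 4: negative instances.* For $\|w\|_{W^{1,\infty}}=O(1)$, formulas (4.2), (5.1) and (5.2) give
$$I(v)\ge I_*+\theta\kappa\rho^2\big(Q_*-Q(z)\big)+\frac{\varepsilon\rho}{\bar m}\sum_i\big(|z_i|-a_i-\nu-O(\rho)\big)_+-O(\rho^3).$$
If some $|z_i|>a_i+2\nu$, the term of order $\rho$ dominates, and $I(v)\ge I_*+G$.

Otherwise let $\tilde z_i$ be the point of $[-a_i,a_i]$ nearest to $z_i$. Then $|\sum\tilde z_i|\le2N\nu\le\frac12$, while every sum $\sum\pm a_i$ has modulus at least $1$. Hence $\sum(a_i-|\tilde z_i|)\ge\frac12$. Since $1\le m_i\le\bar m$ whenever $a_i\neq0$, we get $Q(\tilde z)\le Q_*-1/(2\bar m)$. Moreover
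$$|Q(z)-Q(\tilde z)|\le4\nu A+4N\nu^2\le1/(4\bar m).$$
Therefore $I(v)\ge I_*+2G-O(\rho^3)\ge I_*+G$. □

**5.2. Hamiltonians with a corner.** At a corner the nonlinearity acts at first order. Each binary choice is now between rising then falling, and falling then rising, over two cells. The two options transmit the incoming value with the same factor, so the choices add up.

**LEMMA 5.3.** *If $c_l:=F'(k-)<c_r:=F'(k+)$, then PARTITION can be encoded with a gap $G_0\rho$.*

*Proof.* Number the integers $a_1,\dots,a_n$. Take $N>6n$ with $h\le c_l/2$, and put $s=h/c_r$ and $t=h/c_l$, so that $s<t\le\frac12$. For $i<3n$ and $\|w\|_{W^{1,\infty}}=O(1)$, we have on $K_i$
$$\ell_{u_0+\rho w}=\rho\big(r_i+\tau_i(x-ih)\big)+O(\rho^2),\qquad r_i:=w_i+\max(c_l\tau_i,c_r\tau_i). \tag{5.3}$$
If $r_i\ge w_i$, then $w$ *rises* and $w_{i+1}=(1-s)w_i+sr_i$. If $r_i\le w_i$, then $w$ *falls* and $w_{i+1}=(1-t)w_i+tr_i$.

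*Step 1: a model system.* Put
$$\lambda=(1-s)(1-t),\qquad \omega_j=\lambda^{-j}(1-t)^{1-j}\ge1,\qquad Z=\frac{8A}{s(t-s)},$$
$$P=\frac{tZ}{1-\lambda},\qquad Q_j=\frac{a_j/\omega_j-sZ}{1-\lambda}.$$
Since $t\le1-\lambda\le2t$,
$$P\ge A,\qquad P-Z\le0,\qquad Q_j\le0,\qquad Q_j+Z\ge A. \tag{5.4}$$

Block $j$, for $1\le j\le n$, consists of the cells $3j-3$, $3j-2$, $3j-1$. Within it write $r=r_{3j-3}$, $r'=r_{3j-2}$, $W=w_{3j-3}$ and $W'=w_{3j-1}$. We impose
$$Q_j\le r\le P,\qquad P-Z\le r'\le Q_j+Z,\qquad r_{3j-1}=0,\qquad -tA\le r_{3j-1}+h\tau_{3j-1}\le0. \tag{5.5}$$
For $j=n$, the last interval is replaced by the single point $-tA/(2\omega_n)$. Define
$$U_j=s(1-t)r+tr',\qquad V_j=t(1-s)r+sr',$$
$$\Phi(w)=\tfrac12\sum_j\omega_j(U_j+V_j),\qquad \Phi_*=\tfrac12A+\tfrac12(t-s)Z\sum_j\omega_j .$$
We claim that (5.5) and $\Phi\ge\Phi_*$ have a common solution exactly when the instance is positive.

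*Step 2: proof of the claim.* Assume (5.5). Its last two conditions give $0\le W'\le A$ and $w_{3j}=(1-t)W'$. Hence also $0\le W\le A$. With $\Delta_j=W'-\lambda W$, a telescoping sum gives
$$\sum_j\omega_j\Delta_j=\omega_nw_{3n-1}=A/2. \tag{5.6}$$
Thus $\Phi=A/2+\sum\omega_j\Psi_j$, where $\Psi_j=\frac12(U_j+V_j)-\Delta_j$. There are three possibilities on the first two cells of a block.

- If $w$ rises and then falls, $\Delta_j=U_j$ and $\Psi_j=\frac12(t-s)(r-r')\le\frac12(t-s)Z$. Equality holds exactly at $(r,r')=(P,P-Z)$, where $\Delta_j=0$.
- If $w$ falls and then rises, $\Delta_j=V_j$ and $\Psi_j=\frac12(t-s)(r'-r)\le\frac12(t-s)Z$. Equality holds exactly at $(r,r')=(Q_j,Q_j+Z)$, where $\omega_j\Delta_j=a_j$.
- Otherwise $w_{3j-2}\in[0,A]$. Then $|r|,|r'|\le2A/s$ and $\Psi_j\le3A/s<\frac12(t-s)Z$.

So $\Phi\ge\Phi_*$ forces $\omega_j\Delta_j\in\{0,a_j\}$ for all $j$, and (5.6) yields a partition.

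Conversely, take a subset with sum $A/2$. Choose $(r,r')=(Q_j,Q_j+Z)$ for its members and $(P,P-Z)$ for the other indices, and put $r_{3j-1}=0$. By induction and (5.4), each block rises and falls in the intended order, and $\omega_jW'$ is the sum of the chosen $a_i$ with $i\le j$. Hence (5.5) holds and $\Phi=\Phi_*$. We set $w_i=0$ for $i>3n$.

*Step 3: robustness.* Once the signs of $\tau_0,\dots,\tau_{3n-1}$ are fixed, the $r_i$ are linear in $w$. The least possible maximal violation of (5.5) and $\Phi\ge\Phi_*$ is then the value of a linear program of polynomial length. Such a value is rational of polynomial length [16, Ch. 10].

We can therefore compute $\nu\in(0,1]$ with $1/\nu=O(1)$ and the following property. For a negative instance, every $w$ either violates a condition of (5.5) by at least $\nu$, or has $\Phi(w)\le\Phi_*-\nu$.

*Step 4: the windows.* Choose $R=O(1)$ exceeding by at least $1$ the modulus of every endpoint in (5.5), and so large that $|\ell_{u_0+\rho w}|\le D=R\rho$ for every $w$ built as in Step 2. Let $B=C_*Rh^{-2}$; this also bounds the slopes of those $w$. Write $\Phi=\sum\mu_ir_i$, where $i$ runs over the first two cells of each block and $\mu_i>0$. Let $\bar\Phi=O(1)$ bound $|\Phi-\Phi_*|$ on $\{\|w\|_{W^{1,\infty}}\le B\}$. Choose $\varepsilon$ and then $\theta\le1$, with reciprocals $O(1)$, so that
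$$\varepsilon\le h/4,\qquad 32\varepsilon B\Big(1+\sum\mu_i\Big)\le\nu,\qquad \theta\mu_i\le\varepsilon,\qquad \theta(\bar\Phi+\nu)\le\varepsilon\nu/2 .$$

By (5.3), each condition in (5.5) confines the leading part of $\ell_v/\rho$ at one end of a cell to an interval. At that end place a window of length $\varepsilon$. Its bounds are obtained by enlarging the interval by $\nu/4$ on both sides and multiplying by $\rho$. In the first two cells of each block, place next to the window a pin at $D$ of length $\theta\mu_i$. Set
$$I_*=\theta\Big(D\sum\mu_i-\rho\Phi_*\Big),\qquad G=\theta\nu\rho/2 .$$

For a positive instance, take $w$ from Step 2. The windows of length $\varepsilon$ cost nothing, and the pins cost at most $I_*+\theta\rho\nu/16+O(\rho^2)$. By (4.3) and $p>1$, we get $I+E\le I_*+G/4$.

For a negative instance and $\|w\|_{W^{1,\infty}}\le B$, the pins cost at least
$$I_*+\theta\rho\,(\Phi_*-\Phi-\nu/16)-O(\rho^2).$$
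If a condition is violated by $\nu$, its window costs at least $\varepsilon\rho\nu/2\ge\theta\rho(\bar\Phi+\nu)$. In both alternatives of Step 3,
$$I\ge I_*+\tfrac{15}{16}\theta\rho\nu-O(\rho^2)\ge I_*+G. \qquad\square$$

**5.3. The dichotomy.** The two lemmas cover every $F$ that Proposition 3.2 does not.

**THEOREM 5.4.** *Let $d=1$, let $p>1$ be rational, and let $F$ satisfy (2.2)–(2.3). Consider the task of computing a $\delta$-minimizer of (2.6), with $\delta$ given in binary.*

*(i) If $F$ is linear, the task takes polynomial time on every class $\mathcal G_M$.*

*(ii) If $F$ is not linear, the task is NP-hard on $\mathcal G_M$ for all large $M$.*

*(iii) Let $k>0$ be rational, $\eta>0$ and $1\le q<\infty$. If $F$ is polynomial near $k$ with $F''(k)>0$, the task is NP-hard on $\{\|g-g_0\|_{W^{1,q}}\le\eta\}$. If $F$ has a corner at $k$, it is NP-hard on $\{\|g-g_0\|_{W^{1,\infty}}\le\eta\}$.*

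*Proof.* Item (i) is Proposition 3.2. Item (iii) follows from Lemmas 4.2, 5.2 and 5.3.

If $F$ is not linear, it has a piece of degree at least two or a corner. So (iii) applies for some $k$, and we take $q=p$. For small $\eta$ we have $g>0$, and (2.1) has a Lipschitz viscosity solution $u$. The comparison principle [2] gives $\|u-u_0\|_{L^\infty}\le\|g-g_0\|_{L^\infty}$. Hence $g-u\ge F(k)/2$ for small $\eta$, and (ii) follows. □

**REMARK 5.1.** The hypotheses of [11] can be met exactly. Condition (2.4) is open in $W^{1,1}$, and for $g_0$ it reads
$$\tfrac14e^{-1/\gamma}F(k)-\tfrac1{2\gamma}\sqrt{F(k)}-\tfrac k2>0 .$$
This holds for $F(s)=s^2$ with $k=12$ and $\gamma=1$. It also holds for $F(s)=\max(10s,20s-10)$ with $k=1$ and $\gamma=10$. In the second example, the Lipschitz bound on $g$ and the margin in (2.4) are both uniform over the hard instances.

## 6. Complexity analysis in two dimensions

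By Proposition 3.1, hardness in one dimension requires a tolerance smaller than every power of $h$. We now show that a second dimension removes this requirement, and also removes the exception for linear $F$.

Let $p>2$. Let $k>0$ be rational and not a breakpoint of $F$, and put $c=F'(k)$.

**6.1. The layout.** We reduce from EXACT COVER BY 3-SETS, which is NP-complete [6]. Given $n$ triples in $\{1,\dots,m\}$, with $m=3K$, one must decide whether some of them form a partition.

Let $\theta_{ij}=2/3$ if $i$ belongs to triple $j$, and $\theta_{ij}=1/3$ otherwise. A vector $x\in\{0,1\}^n$ describes an exact cover if and only if $\sum_j\theta_{ij}x_j=(K+1)/3$ for all $i$. Indeed, summing these equations forces $\sum x_j=K$. In terms of $s_j=2x_j-1$, the system becomes
$$\sum_j\theta_{ij}s_j=b_i:=\tfrac23(K+1)-\sum_j\theta_{ij},\qquad 1\le i\le m. \tag{6.1}$$
For a negative instance, every $s\in\{\pm1\}^n$ violates one of these equations by at least $1/3$.

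Let $\nu=1/(60mn)$. Take the least multiple $N$ of $8$ with $N\ge16(m+n+2)$ and $nh/c\le\nu/4$. Define the nodes
$$Q_{ij}=(\tfrac18,\tfrac14)+h(i+j,2i),\qquad P_{ij}=Q_{ij}+(0,h).$$
Let $M_{ij}$ be the midpoint of the horizontal edge $[Q_{i,j-1},Q_{ij}]$. The cell $T_{ij}^+$ above this edge has apex $P_{ij}$, and the cell $T_{ij}^-$ below it has apex $P_{i-1,j}$. The nodes $P_{ij}$ will carry the sign $s_j$, and the nodes $Q_{ij}$ will carry the partial sums of equation $i$.

All the cells used lie in $\{0<x_1<x_2<\frac12\}$, where $u_0=kx_1$. There, for $\|w\|_{W^{1,\infty}}=O(1)$,
$$\ell_{u_0+\rho w}=\rho(w+c\,\partial_1w)+\tfrac12\rho^2\Big(F''(k)(\partial_1w)^2+\frac ck(\partial_2w)^2\Big)+O(\rho^3). \tag{6.2}$$

Put $\kappa=c/(2kh^2)$. Let $c_*>0$ be an absolute constant with $\int_T|\phi|\ge c_*h^2\max_T|\phi|$ for all cells $T$ and affine $\phi$. Let $\sigma$ be a fixed small rational multiple of $h^2$ with $\sigma\le c_*h^2/24$. For $1\le i\le m$ and $1\le j\le n$ we use three kinds of windows.

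- **(W1)** Pin the whole cells $T_{0j}^-$ and $T_{i0}^-$ at $0$, and the whole cells $T_{i,n+1}^-$ at $-\rho hb_i/c$.
- **(W2)** In each of $T_{ij}^+$ and $T_{ij}^-$, place a window with bounds $\pm\rho\nu$. It is a homothetic copy of the cell with ratio $\nu/8$ and barycenter $\theta_{ij}P+(1-\theta_{ij})M_{ij}$, where $P$ is the apex.
- **(W3)** In $T_{0j}^+$, let $\lambda$ be the barycentric coordinate of the apex. Take two disjoint triangles of fixed shapes, with areas $2\sigma$ and $\sigma$, whose barycenters have $\lambda=1/3$ and $\lambda=2/3$ respectively. Pin the first at $\rho\lambda+\kappa\rho^2$ and the second at $-\rho\lambda+\kappa\rho^2$.

All vertices lie on a lattice whose spacing is the reciprocal of an integer polynomially bounded in $N$. Triangulating the rest of each cell with these vertices gives the partition required by Lemma 4.2.

**6.2. Forcing a binary choice.** The following lemma exploits the quadratic dependence of (6.2) on the derivative across characteristics.

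**LEMMA 6.1.** *Let $v=u_0+\rho w$ with $\|w\|_{W^{1,\infty}}=O(1)$, and let $\rho$ be small. On $T_{0j}^+$ write $w=\hat w+t_j\lambda$, where $\hat w$ is the affine extension of $w|_{T_{0j}^-}$. Put $\chi_j=\max_{T_{0j}^-}|\ell_v|$. The three pins in $T_{0j}^-\cup T_{0j}^+$ cost at least*
$$\tfrac43\sigma\rho+\sigma\kappa\rho^2\big||t_j|-1\big|+\tfrac12c_*h^2\chi_j-O(\rho^3).$$
*If $\hat w=0$ and $t_j=\pm1$, they cost $\frac43\sigma\rho+O(\rho^3)$.*

*Proof.* Drop the index $j$. Let $\hat\ell$ be the affine extension of $\ell_v|_{T^-}$. The two cells form a parallelogram, so $|\hat\ell|\le3\chi$ on $T^+$. Since $\nabla\lambda=(0,1/h)$, formula (6.2) gives on $T^+$
$$\ell_v=\hat\ell+\rho t\lambda+\kappa\rho^2t^2+\frac{c\rho^2t}{kh}\,\partial_2\hat w+O(\rho^3).$$
Now $\rho|\partial_2\hat w|=|\partial_2\hat\ell|\le2\chi/h$, so the fourth term has modulus at most $\chi$ for small $\rho$. By (4.2), the two pins in $T^+$ cost at least $\sigma\Gamma(t)-12\sigma\chi-O(\rho^3)$, where
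$$\Gamma(t)=2\big|\tfrac13\rho(t-1)+\kappa\rho^2(t^2-1)\big|+\big|\tfrac23\rho(t+1)+\kappa\rho^2(t^2-1)\big| .$$

For $|t|\le1$ we have $\Gamma(t)=\frac43\rho+\kappa\rho^2(1-t^2)$. For $|t|\ge1$ we have $\Gamma(t)\ge\frac43\rho|t|-3\kappa\rho^2(t^2-1)$. Since $t=O(1)$, in both cases
$$\Gamma(t)\ge\tfrac43\rho+\kappa\rho^2\big||t|-1\big| .$$
The pin on $T^-$ costs at least $c_*h^2\chi$, and half of this absorbs $12\sigma\chi$. This proves the lower bound.

If $\hat w=0$ and $t=\pm1$, the pin on $T^-$ costs nothing. One pin in $T^+$ costs $O(\rho^3)$, and the other costs $2\rho\int_S\lambda+O(\rho^3)=\frac43\sigma\rho+O(\rho^3)$. □

**6.3. Hardness at polynomial tolerance.**

**THEOREM 6.2.** *Let $d=2$, let $p>2$ be rational, and let $F$ satisfy (2.2)–(2.3). Let $k>0$ be rational and not a breakpoint of $F$, and let $\eta>0$ and $1\le q<\infty$. There is an integer $L$ such that computing an $h^L$-minimizer of (2.6) is NP-hard on $\{\|g-g_0\|_{W^{1,q}}\le\eta\}$.*

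*Proof.* We use (W1)–(W3), with $I_*=\frac43n\sigma\rho$ and $G=\frac12\sigma\kappa\nu\rho^2$.

*Step 1: positive instances.* Let $s$ solve (6.1). For $1\le j\le n$ set
$$w(P_{ij})=s_j\quad(0\le i\le m),\qquad w(Q_{ij})=-\frac hc\sum_{l\le j}\theta_{il}s_l\quad(1\le i\le m).$$
Then $w(Q_{in})=-hb_i/c$. Give the other two vertices of $T_{i,n+1}^-$ this same value, and set $w=0$ at all remaining nodes. Choose $R=O(1)$, independently of $s$, so that $D=R\rho$ dominates $|\ell_{u_0+\rho w}|$ and the moduli of all window bounds.

The pins (W1) cost nothing. At the barycenter of a window (W2),
$$w+c\,\partial_1w=(1-\theta_{ij})\,w(M_{ij}),$$
which has modulus at most $\nu/4$. Since $|w|\le1$, the quantity $w+c\,\partial_1w$ varies by at most $\nu/4$ over the window. So these windows cost nothing either. Lemma 6.1 and (4.3) give
$$I+E\le I_*+O(\rho^3)+O(\rho^p)\le I_*+G/4,$$
where we used $p>2$.

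*Step 2: negative instances.* Suppose $\|w\|_{W^{1,\infty}}=O(1)$ and $I(u_0+\rho w)<I_*+G$. By Lemma 6.1, $\big||t_j|-1\big|\le\nu$ for all $j$, and every window in (W1) and (W2) costs $O(\rho^2)$.

On a cell pinned in (W1), $\ell_v$ is then within $O(\rho^2)$ of a constant. Hence $\nabla w=O(\rho)$ there, and (6.2) determines $w$ on that cell up to $O(\rho)$. This gives
$$w(P_{0j})=t_j+O(\rho),\qquad w(Q_{i0})=O(\rho),\qquad w(Q_{in})=-hb_i/c+O(\rho). \tag{6.3}$$
By (4.2), the windows (W2) give, for both $P=P_{ij}$ and $P=P_{i-1,j}$,
$$\Big|\theta_{ij}w(P)+(1-\theta_{ij})w(M_{ij})+\frac ch\big(w(Q_{ij})-w(Q_{i,j-1})\big)\Big|\le2\nu. \tag{6.4}$$
Comparing the two choices of $P$ yields $|w(P_{ij})-w(P_{i-1,j})|\le12\nu$. With $s_j=\mathrm{sgn}\,t_j$, we obtain $|w(P_{ij})-s_j|\le14m\nu$.

Fix $i$ and let $X=\max_{0\le j\le n}|w(Q_{ij})|$. From (6.3) and (6.4), $X\le(nh/c)(2+X)+O(\rho)$, so $X\le\nu$. Summing (6.4) over $j$ now gives
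$$\Big|\sum_j\theta_{ij}s_j-b_i\Big|\le n(14m+3)\nu+O(\rho)\le\tfrac{17}{60}+O(\rho)<\tfrac13 .$$
This holds for every $i$, which is impossible for a negative instance.

*Step 3: the tolerance.* The windows thus encode EXACT COVER BY 3-SETS with gap $G$. The integer $N$ is polynomial in $m$ and $n$, and every constant above is polynomial in $N$. We may therefore take for $\rho$ a fixed power of $h$, small enough also to give $\|g-g_0\|_{W^{1,q}}\le\eta$ in Lemma 4.2. Then $G/8\ge h^L$ for a fixed $L$, and Lemma 4.2 completes the proof. □

## 7. Conclusions

Unless P = NP, the linear-time computation of almost minimizers in [11] cannot be upgraded to a computation of minimizers, even at polynomial cost. Within the class (2.2)–(2.3), the only one-dimensional exception is $F(s)=cs$. In two dimensions, with $p>2$, there is no exception, and a fixed power of $h$ is already too small a tolerance. The lower bounds do not come from the entropy, since the proofs remain valid with $E=0$.

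The hard data vary inside the cells, so the results concern the exactly integrated problem [11, (2.13)]. They do not cover its midpoint version [11, (3.6)]. Except in the corner case, the perturbations are small in $W^{1,q}$ but not uniformly Lipschitz. Finally, we have not optimized $L$, and Theorem 6.2 leaves room for a fast computation of almost minimizers in two dimensions.

## REFERENCES

[1] B. Alexeev and R. Ward, *On the complexity of Mumford-Shah type regularization, viewed as a relaxed sparsity constraint*, arXiv:1001.2952, 2010.

[2] G. Barles, *Solutions de Viscosité des Équations de Hamilton-Jacobi*, Springer, 1994.

[3] O. Bokanowski, C. Esteve-Yagüe and R. Tsai, *Solving Hamilton-Jacobi equations by residual minimization of monotone finite-difference discretizations*, arXiv:2601.21764, 2026.

[4] C. Esteve-Yagüe, R. Tsai and A. Massucco, *Finite-difference least square methods for solving Hamilton-Jacobi equations using neural networks*, arXiv:2406.10758, 2024.

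[5] C. Esteve-Yagüe, R. Tsai and S. Osher, *When does least-squares residual minimization solve a differential equation?*, arXiv:2609.35716, 2026.

[6] M.R. Garey and D.S. Johnson, *Computers and Intractability*, Freeman, 1979.

[7] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[8] J.-L. Guermond, *A finite element technique for solving first-order PDEs in Lᵖ*, SIAM J. Numer. Anal., 42(2), 714–737, 2004.

[9] J.-L. Guermond and B. Popov, *L¹-minimization methods for Hamilton-Jacobi equations: the one-dimensional case*, Numer. Math., 109, 269–284, 2008.

[10] J.-L. Guermond and B. Popov, *L¹-approximation of stationary Hamilton-Jacobi equations*, SIAM J. Numer. Anal., 47(1), 339–362, 2008.

[11] J.-L. Guermond and B. Popov, *An optimal L¹-minimization algorithm for stationary Hamilton-Jacobi equations*, Commun. Math. Sci., 7(1), 211–238, 2009.

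[12] J.E. Lavery, *Solution of steady-state one-dimensional conservation laws by mathematical programming*, SIAM J. Numer. Anal., 26(5), 1081–1089, 1989.

[13] M. Li, A. Shekhovtsov and D. Huber, *Complexity of discrete energy minimization problems*, ECCV 2016, arXiv:1607.08905.

[14] A. Pinkus, *On L¹-Approximation*, Cambridge University Press, 1989.

[15] S. Sahni, *Computationally related problems*, SIAM J. Comput., 3(4), 262–279, 1974.

[16] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.

[17] J.E. Suarez Cardona, H. Boche and G. Kutyniok, *A variational framework for the complexity of PDE solutions*, arXiv:2510.21290, 2025.
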